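\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\setc}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Merging confidence intervals into confidence regions\\ by voting across directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a confidence interval is available for every linear functional of $\theta\in\real^d$, at every level. The intervals are arbitrarily dependent, and their lengths may depend on the data. How small a confidence region for $\theta$ can be merged from them? When the lengths are sub-Gaussian with a covariance $\Sigma$ that is not known in advance, the benchmark is the confidence ball for a Gaussian vector with known covariance $\Sigma$. We prove three results for error levels $\alpha\le 1/3$. First, in every norm, the worst-case ratio of diameter to benchmark is minimized, up to a factor $2+\epsilon$, by a weighted vote. Second, in the Euclidean norm, an explicit vote has diameter at most $(2+o(1))\{\sqrt{\tr\Sigma}+\sqrt{2\|\Sigma\|_\op\log(1/\alpha)}\}$ as the effective rank or $1/\alpha$ grows. The constant is minimax when the dimension is large relative to the effective rank. Third, at fixed $\alpha$, the benchmark is attainable up to a dimension-free factor if and only if the norm embeds linearly into $L_{1/2}$ with bounded distortion. For $\ell_q$ this holds exactly when $q\le 2$. By contrast, at fixed $\alpha$, a Bonferroni correction over any fixed list of directions loses a factor of order at least $\sqrt{\log d}$ in every norm.
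\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Most tools for uncertainty quantification are first developed for a single real parameter. Given a vector $\theta\in\real^d$, such a tool can usually be applied to any projection $\ip{u}{\theta}$. Turning the resulting intervals into a good region for $\theta$ typically takes a new argument about their joint distribution, tailored to the method and to the model.

This paper asks when that argument can be dispensed with. We adopt the viewpoint of \citet{gr2024}, who study an aggregator that receives arbitrarily dependent uncertainty sets and knows only their individual coverage. In their analysis, a majority vote at most doubles the error probability and the average size. We let each ``agent'' be a direction $u$, and we show that voting can then produce regions of optimal size.

Formally, a \emph{report} is a family of closed intervals $\setc(u,\beta)\subseteq\real$, indexed by $u\in\real^d$ and $\beta\in(0,1)$. A random report is \emph{valid for $\theta$} if
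\begin{equation}\label{eq:coverage}
\pr\big(\ip{u}{\theta}\in\setc(u,\beta)\big)\ge 1-\beta\qquad\text{for each }u\text{ and each }\beta .
\end{equation}
A \emph{merging rule} $F$ maps reports to subsets of $\real^d$, possibly with independent randomization. It is \emph{valid} if $\pr(\theta\in F)\ge1-\alpha$ for every $\theta$ and every random report satisfying \eqref{eq:coverage}. Reports, rules and estimators are assumed jointly measurable in their arguments. Throughout, $c$ and $C$ denote positive absolute constants, and
\[
0<\alpha\le 1/3,\qquad \ell:=\log(1/\alpha),\qquad h(\beta):=\sqrt{2\log(2/\beta)} .
\]

Coverage is required for all valid inputs, while size is judged against the lengths of the intervals that were actually reported. For a positive semidefinite matrix $\Sigma$, put $\sigma(u):=\sqrt{u^\top\Sigma u}$. We call a report \emph{$\Sigma$-narrow} if
\begin{equation}\label{eq:narrow}
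\text{length of }\setc(u,\beta)\ \le\ 2h(\beta)\sigma(u)\qquad\text{for all }u,\beta .
\end{equation}
For example, Wald intervals satisfy \eqref{eq:narrow} with $\Sigma$ equal to the estimated covariance of the estimator. The matrix $\Sigma$ may depend on the data, and the midpoints of the intervals need not be projections of a common vector.

Fix a norm $\|\cdot\|$ on $\real^d$ with dual norm $\|\cdot\|_*$. For $G\sim N(0,\Sigma)$, define
\begin{equation}\label{eq:rho}
M(\Sigma):=\Ev\|G\|,\qquad \sigma_*:=\sup_{\|u\|_*\le1}\sigma(u),\qquad \rho(\Sigma):=M(\Sigma)+\sigma_*\sqrt{2\ell}.
\end{equation}
By Gaussian concentration, a statistician who observes $\theta+G$ and knows $\Sigma$ can report a ball of radius $\rho(\Sigma)$. The \emph{price} of a rule $F$ is the smallest $\kappa$ such that $\diam F\le\kappa\rho(\Sigma)$ almost surely, for every $\Sigma\ne0$ and every $\Sigma$-narrow report. Let $\kappa^*$ be the infimum of the price over all valid rules. It measures what is lost by knowing only \eqref{eq:coverage}.

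The obvious rule intersects the slabs $\{s:\ip{u_k}{s}\in\setc(u_k,\beta_k)\}$ over a fixed list with $\sum_k\beta_k\le\alpha$. At fixed $\alpha$, its price is at least of order $\sqrt{\log d}$ in every norm (Proposition~\ref{prop:bonf}). Our main results describe what can be achieved instead.
\begin{enumerate}
\item For every norm and every $\epsilon>0$, a weighted vote among finitely many intervals has price at most $(2+\epsilon)\kappa^*$ (Theorem~\ref{thm:universal}).
\item For the Euclidean norm, $\kappa^*$ is bounded by an absolute constant. A vote with Gaussian weights is asymptotically minimax, including the leading constant, when the effective rank or $1/\alpha$ grows and the dimension is large relative to the effective rank (Theorem~\ref{thm:euclid}).
\item If $D$ is the least distortion of a linear embedding of the norm into $L_{1/2}$, then
\[
c\sqrt{\log(eD)/\ell}\ \le\ \kappa^*\ \le\ CD .
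\]
At fixed $\alpha$, neither dependence on $D$ can be improved, and $\kappa^*$ is bounded along a family of norms if and only if $D$ is (Theorem~\ref{thm:norms}).
\end{enumerate}

Section~\ref{sec:vote} defines the procedure and states these results. Section~\ref{sec:lift} applies them to self-normalized vectors and to point estimators. Proofs that are not given in the text are in Appendix~\ref{sec:proofs}.

\section{Voting across directions: definition, size and optimality}\label{sec:vote}

Coverage bounds for majority votes go back to \citet{kuncheva2003}, \citet{cherubin2019} and \citet{solari2022}. \citet{gr2024} treat general thresholds, weights, unequal levels and a continuum of voters. Our coverage statements are instances of their argument. What is new here is the analysis of diameter, together with the lower bounds over all rules.

Combining projections is a familiar idea in mean estimation. \citet{joly2017} intersect slabs over a net of directions. \citet{bartl2025} combine univariate estimators along a generic chaining, and obtain Gaussian rates for general function classes from the theorem of \citet{talagrand1987}. Their construction needs the covariance metric in advance, up to constants. Our aggregator does not have it, and Theorem~\ref{thm:norms} shows that this changes the answer.

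Averaging over Gaussian directions underlies the method of mixtures \citep{abbasi2011} and the PAC-Bayesian analyses of \citet{catoni2017}, \citet{minasyan2023} and \citet{chugg2023}. Our Euclidean upper bound is a relative of these arguments. They use exponential moment bounds for specific statistics, whereas we use only \eqref{eq:coverage}. For other norms we use stable directions, as in the sketches of \citet{indyk2006}. \citet{andoni2018} proved that embeddability into $L_p$, $p<1$, characterizes the norms with efficient distance sketches. Their theorem suggested the form of ours, but it concerns a different problem and is not used in our proofs.

\subsection{The voting procedure}

Choose a probability measure $\mu$ on $\real^d$ and a number $\eta\in(0,1/2]$, both before seeing the report. A point is retained if the directions that object to it have total weight below $\eta$:
\begin{equation}\label{eq:vote}
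\setc^V(\mu,\eta,\alpha):=\Big\{s\in\real^d:\ \mu\big\{u:\ip{u}{s}\notin\setc(u,\alpha\eta)\big\}<\eta\Big\}.
\end{equation}
The choice $\eta=1/2$ is a simple majority. We will mostly use supermajorities.

\begin{lemma}\label{lem:vote}
The rule \eqref{eq:vote} is valid. If the report is $\Sigma$-narrow and $s,s'\in\setc^V(\mu,\eta,\alpha)$, then
\begin{equation}\label{eq:pair}
\mu\big\{u:|\ip{u}{s-s'}|>2h(\alpha\eta)\sigma(u)\big\}<2\eta .
\end{equation}
\end{lemma}

\begin{proof}
By Fubini's theorem, the weight objecting to $\theta$ has mean at most $\alpha\eta$. By Markov's inequality, it reaches $\eta$ with probability at most $\alpha$. Every direction in the set in \eqref{eq:pair} objects to $s$ or to $s'$, which proves the second claim.
\end{proof}

The coverage argument also applies when $\theta$ is random, as in prediction. The set \eqref{eq:vote} need not be convex, but its convex hull has the same diameter and at least the same coverage.

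The vote tolerates a few wrong intervals. An intersection does not, and it pays for this in every norm.

\begin{proposition}\label{prop:bonf}
Let $(u_k,\beta_k)_k$ be a fixed finite or countable list with $\sum_k\beta_k\le\alpha$. For every norm on $\real^d$, the rule $\bigcap_k\{s:\ip{u_k}{s}\in\setc(u_k,\beta_k)\}$ has price at least $\sqrt{\log(2d/\alpha)/\ell}$.
\end{proposition}

\subsection{Can another rule do better than a vote?}

A general rule may read the whole report, infer $\Sigma$ from the lengths, and concentrate on the directions that look most informative. The weights of a vote are fixed beforehand. Nevertheless, votes are nearly optimal in every norm. Given directions $u_k$, levels $\beta_k$ and weights $w_k\ge0$ that sum to one, let
\begin{equation}\label{eq:weighted}
\setc^W:=\bigg\{s\in\real^d:\ \sum_{k=1}^K\frac{w_k}{\beta_k}\,\ind\{\ip{u_k}{s}\notin\setc(u_k,\beta_k)\}<\frac1\alpha\bigg\}.
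\end{equation}
This is a vote among intervals of different levels. It is valid by Markov's inequality, because the sum has mean at most one at $s=\theta$.

\begin{theorem}\label{thm:universal}
For every norm on $\real^d$ and every $\kappa>\kappa^*$, there is a vote of the form \eqref{eq:weighted} with price at most $2\kappa$.
\end{theorem}

The proof uses duality, in the spirit of the representation of admissible p-merging functions by \citet{vovk2022}. It does not exhibit the weights. The next two subsections give explicit ones.

\subsection{How large is the vote set in the Euclidean norm?}

Write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\real^d$, and $\bar\Phi$ for the standard normal upper tail. Put $\eta_t:=\bar\Phi(t)/4$ and
\begin{equation}\label{eq:gauss}
\setc^G:=\bigcap_{t=1}^\infty\setc^V\Big(\gamma,\ \eta_t,\ \frac{\alpha}{t(t+1)}\Big).
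\end{equation}
The error levels sum to $\alpha$, so $\setc^G$ is valid. It has no tuning parameter.

\begin{theorem}\label{thm:euclid}
Let diameters be Euclidean, let $0<\lambda\le T$, and set $\bar\rho:=\sqrt T+\sqrt{2\lambda\ell}$ and $t_0:=(2\ell T/\lambda)^{1/4}$. Let $\mathcal R$ be the class of reports that are $\Sigma$-narrow for some $\Sigma$ with $\tr\Sigma\le T$ and $\|\Sigma\|_\op\le\lambda$.
\begin{enumerate}
\item[(a)] For every report in $\mathcal R$ and every real $t>0$,
\begin{equation}\label{eq:single}
\diam\setc^V(\gamma,\eta_t,\alpha)\le2h(\alpha\eta_t)\sqrt{\lambda+T/t^2},
\end{equation}
and $\diam\setc^G\le2\bar\rho\sqrt{1+16/t_0}$.
\item[(b)] If $T\le d\lambda$, then for every valid rule $F$ there is a report in $\mathcal R$ on which, with positive probability,
\[
\diam F\ge2\Big(\sqrt{T-\lambda}+\sqrt{2(\lambda-T/d)(\ell-\log 3)}\Big).
\]
\end{enumerate}
In particular, if $\ell T/\lambda\to\infty$ and $T/(d\lambda)\to0$, then the minimax diameter over $\mathcal R$ is $(2+o(1))\bar\rho$, and $\setc^G$ attains it.
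\end{theorem}

The quantity $\bar\rho$ is the usual concentration bound for the length of a Gaussian vector. The theorem identifies it as the asymptotically exact minimax radius when only marginal coverage is known.

\begin{remark}[Why a supermajority?]
With $t$ held constant, \eqref{eq:single} has order $\sqrt{T\ell}$. Raising $t$ forces two retained points to agree on some rare directions that are unusually well aligned with their difference. Taking $t=\sqrt\ell$ widens each interval by only a constant factor, and it brings \eqref{eq:single} down to order $\sqrt T+\sqrt{\lambda\ell}$. Intervals at one single level therefore suffice for the optimal order.
\end{remark}

\subsection{Which norms allow dimension-free merging?}

For a finite measure $\nu$ on the Euclidean unit sphere, put
\[
N_\nu(x):=\Big(\int|\ip{u}{x}|^{1/2}\,d\nu(u)\Big)^2 .
\]
Define the \emph{distortion} of the norm by
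\begin{equation}\label{eq:distortion}
D:=\inf\big\{D':\ \text{for some }\nu,\ \ \|x\|\le N_\nu(x)\le D'\|x\|\ \text{ for all }x\big\}.
\end{equation}
Any measure on $\real^d$ with $\int|u|^{1/2}d\nu<\infty$ may be used here, since it can be weighted by $|u|^{1/2}$ and projected onto the sphere without changing $N_\nu$. Thus $D$ is the least distortion of a linear embedding into $L_{1/2}$.

For $\ell_q$ with $1\le q\le2$, a vector of independent symmetric $q$-stable variables shows that $D=1$. By John's theorem, every norm has $D\le\sqrt d$.

Take $\nu$ attaining \eqref{eq:distortion} within a factor of two. Let $\mu_\nu$ be the symmetric $1/2$-stable law on $\real^d$ with characteristic function $\exp(-N_\nu(x)^{1/2})$ \citep[Chapter~2]{samorodnitsky1994}. We call $\setc^V(\mu_\nu,3^{-m}/4,\alpha)$ the \emph{stable vote} of order $m$.

\begin{theorem}\label{thm:norms}
Consider any norm on $\real^d$, with distortion $D$.
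\begin{enumerate}
\item[(a)] There is an absolute constant $C_0$ such that the stable vote of order $m=\lceil\max(\ell,C_0D^2)\rceil$ has diameter at most
\[
C\big(D\,M(\Sigma)+\sigma_*\sqrt\ell\big)
\]
on every $\Sigma$-narrow report. Hence $\kappa^*\le CD$.
\item[(b)] Every valid rule has price at least $c\sqrt{\log(eD)/\ell}$.
\item[(c)] There is a sequence of norms with $D\to\infty$ and $\kappa^*\ge cD/\sqrt\ell$. There is another with $D\to\infty$ and $\kappa^*\le C\sqrt{\log D+\ell}$.
\end{enumerate}
Consequently, at fixed $\alpha$, a family of norms has uniformly bounded $\kappa^*$ if and only if it embeds linearly into $L_{1/2}$ with uniformly bounded distortion.
\end{theorem}

Among the $\ell_q$ norms, the answer changes abruptly at $q=2$.

\begin{corollary}\label{cor:lq}
For the $\ell_q$ norm on $\real^d$ with $1\le q\le2$, we have $\kappa^*\le C$. For $2<q\le\infty$,
\[
c\sqrt{(1/2-1/q)\log(d)/\ell}\ \le\ \kappa^*\ \le\ C\sqrt{\log(2d/\alpha)},
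\]
and the upper bound is attained by a Bonferroni correction over the coordinates.
\end{corollary}

At fixed $\alpha$ and $q$, the $\sqrt{\log d}$ cost of multiplicity is therefore unavoidable when $q>2$, and voting removes it when $q\le2$. The latter case includes the total variation distance between probability vectors.

\begin{remark}[What the lower bounds mean]
The reports that force a large diameter have lengths that are correlated with their errors. Condition \eqref{eq:coverage} permits this, so a black-box rule must guard against it. The lower bounds do not apply to a statistician who has a deterministic $\Sigma$ in advance, or who knows more about how the intervals were built.
\end{remark}

\subsection{How many intervals are needed?}

The measure $\mu$ in \eqref{eq:vote} can be replaced by an equally weighted sample of directions.

\begin{proposition}\label{prop:finite}
\begin{enumerate}
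\item[(a)] Let $\delta\in(0,1)$ and $K\ge C\eta^{-1}\{d^2\log(1/\eta)+\log(1/\delta)\}$. Let $\mu_K$ be the empirical measure of $K$ independent draws from $\mu$, independent of the report. Then $\setc^V(\mu_K,\eta/2,\alpha)$ is valid. With probability at least $1-\delta$ over the draws, its points satisfy \eqref{eq:pair} with $\sqrt2\,h(\alpha\eta)$ in place of $h(\alpha\eta)$, simultaneously for all $\Sigma$ and all $\Sigma$-narrow reports.
\item[(b)] Suppose that the norm is Euclidean and $d\ge\ell$. A valid rule that reads only a fixed list of $K$ intervals has price at least $c\sqrt{\ell/\log(4K)}$.
\end{enumerate}
\end{proposition}

The proofs of \eqref{eq:single} and Theorem~\ref{thm:norms}(a) use the vote only through \eqref{eq:pair}, so sampling costs at most a factor $\sqrt2$ in those bounds. In the Euclidean case, with $t=\sqrt\ell$, it follows that $O(d^2\ell^{3/2}\alpha^{-1/2})$ intervals suffice for a bounded price. Part (b) shows that some power of $1/\alpha$ is necessary for a fixed list when $d\ge\ell$. Membership in the sampled vote set is checked by counting. We make no claim about optimizing over it efficiently.

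\subsection{Asymptotic and sequential coverage}

Suppose that the intervals used in \eqref{eq:vote} miss with probability at most $\alpha\eta+\epsilon_n$, uniformly in $u$. The proof of Lemma~\ref{lem:vote} then bounds the error of the vote by $\alpha+\epsilon_n/\eta$. For the Gaussian vote with $t=\sqrt\ell$, and for the stable vote with bounded $D$, the threshold $\eta$ is bounded below independently of $d$. A univariate central limit theorem that is uniform in $u$ thus gives asymptotic coverage, however fast $d$ grows.

Similarly, suppose that each direction supplies a confidence sequence with error $\alpha\eta$. Apply Markov's inequality to the weight of the directions that miss at some time. It follows that the running vote is a $1-\alpha$ confidence sequence for $\theta$. The diameter bounds hold at every time at which the report is narrow, with the $\Sigma$ of that time.

\section{Lifting univariate guarantees}\label{sec:lift}

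\subsection{Self-normalized vectors}

If $\Sigma$ is deterministic and every $\ip{u}{\Delta}$ is sub-Gaussian with scale $\sigma(u)$, then $\Ev\|\Delta\|\le CM(\Sigma)$ in every norm \citep{talagrand1987}. Our results determine when such a comparison survives for a random $\Sigma$.

\begin{corollary}\label{cor:self}
Let $(\Delta,\Sigma)$ be a random vector and a random positive semidefinite matrix, with arbitrary dependence, such that
\begin{equation}\label{eq:self}
\pr\big(|\ip{u}{\Delta}|>t\,\sigma(u)\big)\le2e^{-t^2/2}\qquad\text{for all }u\in\real^d,\ t>0 .
\end{equation}
Then $\|\Delta\|\le C(D\,M(\Sigma)+\sigma_*\sqrt\ell)$ with probability at least $1-\alpha$, where the right side is evaluated at the realized $\Sigma$. Conversely, for every norm there is a pair satisfying \eqref{eq:self} with $\|\Delta\|\ge c\sqrt{\log(eD)}\,M(\Sigma)>0$ almost surely.
\end{corollary}

\begin{proof}
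The intervals $\ip{u}{\Delta}\pm h(\beta)\sigma(u)$ form a report that is valid for $0$. The stable vote always contains $\Delta$, and it contains $0$ with probability at least $1-\alpha$. Now apply Theorem~\ref{thm:norms}(a). The converse is Lemma~\ref{lem:pair} in the appendix.
\end{proof}

\subsection{Point estimators with unknown accuracy}

\citet{gr2024} observe that the median of scalar estimators inherits their common error bound, even when that bound is unknown. Here is a Euclidean counterpart across directions. Given estimators $\hat\theta(u)$ of $\ip{u}{\theta}$ and a number $k\ge4$, let $\hat\theta$ minimize
\begin{equation}\label{eq:lqs}
Q(s):=\inf\big\{q\ge0:\ \gamma\{u:|\hat\theta(u)-\ip{u}{s}|>q\}\le2e^{-k}\big\}.
\end{equation}
This is a least quantile regression of $\hat\theta(u)$ on $u$, in the manner of \citet{rousseeuw1984}.

\begin{theorem}\label{thm:point}
Suppose that, for some possibly unknown seminorm $w$,
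\[
\pr\big(|\hat\theta(u)-\ip{u}{\theta}|>w(u)\big)\le\alpha e^{-k}\qquad\text{for each }u .
\]
Then $Q$ attains its minimum, and with probability at least $1-\alpha$ every minimizer satisfies
\[
|\hat\theta-\theta|\le4\sup_{|u|=1}w(u)+\sqrt{8/k}\int w\,d\gamma .
\]
\end{theorem}

As an illustration, let $X_1,\dots,X_n$ have conditional mean $\theta$ given the past, and conditional covariance dominated by a fixed matrix $\Sigma$. Form $B$ consecutive blocks of size $\lfloor n/B\rfloor$, where $16\max(4,\ell)\le B\le n$. Let $\hat\theta(u)$ be a median of the projected block means.

By Chebyshev's inequality, each projected block mean errs by more than $w(u)=\sigma(u)\sqrt{8B/n}$ with conditional probability at most $1/4$. By the Azuma--Hoeffding inequality, the median does so with probability at most $e^{-B/8}$. Theorem~\ref{thm:point} with $k=B/16$ gives, with probability at least $1-\alpha$,
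\[
|\hat\theta-\theta|\le32\sqrt{\tr\Sigma/n}+12\sqrt{\|\Sigma\|_\op B/n}.
\]
For $B$ of order $\ell$, this is the rate that \citet{lugosi2019} established for independent observations. Here it follows from the scalar bound alone.

\section{Summary}

We have determined when arbitrarily dependent intervals for linear functionals, with sub-Gaussian lengths, can be merged into a region of Gaussian size. At a fixed level $\alpha\le1/3$, this is possible with a dimension-free constant exactly for the norms that embed into $L_{1/2}$ with bounded distortion. In every norm a vote has essentially at most twice the optimal price, and in the Euclidean regime of Theorem~\ref{thm:euclid} a vote attains the minimax constant.

The distortion decides whether the price is bounded, but by Theorem~\ref{thm:norms}(c) it does not determine the order of growth. We leave open the order for particular matrix norms, and the largest price over all norms on $\real^d$.

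\appendix
\section{Proofs of the results}\label{sec:proofs}

We use throughout that $\ell>1$ and that $h(\beta)>1$ for $\beta\le1$. Since $\Ev|\ip{u}{G}|=\sqrt{2/\pi}\,\sigma(u)$, we also have
\begin{equation}\label{eq:basic}
\sigma_*\le\sqrt{\pi/2}\,M(\Sigma),\qquad \rho(\Sigma)\le3\sqrt\ell\,M(\Sigma).
\end{equation}
Let $\mathbf R(x,\Sigma)$ denote the $\Sigma$-narrow report with intervals $\ip{u}{x}\pm h(\beta)\sigma(u)$. The next lemma underlies all the lower bounds for general rules.

\begin{lemma}\label{lem:adversary}
Let $2\alpha<p\le1$. Let $(\Delta,\Sigma)$ be a random pair with values in a set $\mathcal K$, with $\Delta$ bounded, such that
\begin{equation}\label{eq:adversary}
\pr\big(|\ip{u}{\Delta}|>h(\beta)\sigma(u)\big)\le\beta/p\qquad\text{for all }u,\beta .
\end{equation}
For every valid rule $F$, there are $x\in\real^d$ and $(\Delta_0,\Sigma_0)\in\mathcal K$ such that $\diam F(\mathbf R(x,\Sigma_0))\ge2\|\Delta_0\|$ with positive probability.
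\end{lemma}

\begin{proof}
Fix $\theta$. Toss an independent coin, and report $\mathbf R(\theta+\Delta,\Sigma)$ with probability $p$ and $\mathbf R(\theta,\Sigma)$ otherwise. By \eqref{eq:adversary}, this random report is valid for $\theta$. Therefore
\begin{equation}\label{eq:miss}
\pr\big(\theta\notin F(\mathbf R(\theta+\Delta,\Sigma))\big)\le\alpha/p .
\end{equation}
Choose $\epsilon>0$ with $\alpha/p+\epsilon<1/2$. Let $X$ be uniform on a large cube, independent of everything else. Since $\Delta$ is bounded, we can take the cube so large that $(X+\Delta,\Delta,\Sigma)$ and $(X,\Delta,\Sigma)$ are within $\epsilon$ in total variation. Averaging \eqref{eq:miss} over $\theta=X$ then gives
\[
\pr\big(X-\Delta\notin F(\mathbf R(X,\Sigma))\big)\le\alpha/p+\epsilon<1/2 .
\]
The pair $(-\Delta,\Sigma)$ also satisfies \eqref{eq:adversary}, so the same bound holds for $X+\Delta$. Hence $F(\mathbf R(X,\Sigma))$ contains both $X-\Delta$ and $X+\Delta$ with positive probability. Fubini's theorem provides the required value of $(X,\Delta,\Sigma)$.
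\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bonf}]
Fewer than $d$ indices have $\beta_k>\alpha/d$. Choose $v\ne0$ orthogonal to the corresponding $u_k$, and consider the report $\mathbf R(0,vv^\top)$. Both points $\pm h(\alpha/d)v$ lie in every slab, so the diameter is at least $2h(\alpha/d)\|v\|$. On the other hand, $\rho(vv^\top)\le(1+\sqrt{2\ell})\|v\|\le2\sqrt{2\ell}\,\|v\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The function $\rho$ is continuous, positive away from $0$, and homogeneous of degree $1/2$. Hence
\[
\mathcal K:=\{(\Delta,\Sigma):\|\Delta\|=\kappa/2,\ \rho(\Sigma)=1\}
\]
is compact. Let $O_{u,\beta}$ be the relatively open subset on which $|\ip{u}{\Delta}|>h(\beta)\sigma(u)$.

Some valid rule has price below $\kappa$. By Lemma~\ref{lem:adversary} with $p=3\alpha$, every Borel probability $P$ on $\mathcal K$ must therefore satisfy $P(O_{u,\beta})>\beta/(3\alpha)$ for some $(u,\beta)$. By the portmanteau theorem, each of these conditions defines a weakly open set of probabilities. The probabilities on $\mathcal K$ form a weakly compact set, so finitely many pairs $(u_k,\beta_k)$, $k\le K$, suffice. Write $O_k:=O_{u_k,\beta_k}$.

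The vector $(\ind_{O_k}/\beta_k)_{k\le K}$ takes finitely many values on $\mathcal K$. The minimax theorem for finite games gives weights $w_k\ge0$, summing to one, with
\begin{equation}\label{eq:game}
\sum_{k=1}^K\frac{w_k}{\beta_k}\ind_{O_k}>\frac1{3\alpha}\qquad\text{everywhere on }\mathcal K .
\end{equation}

Use the vote \eqref{eq:weighted} with these directions and weights, and with levels $\beta_k/8$. Suppose that on a $\Sigma$-narrow report, $\Sigma\neq0$, it contains points $s,s'$ with $\|s-s'\|\ge2\kappa\rho(\Sigma)$. Put $\Delta:=\kappa(s-s')/(2\|s-s'\|)$, so that $(\Delta,\Sigma/\rho(\Sigma)^2)\in\mathcal K$. Whenever this pair lies in $O_k$,
\[
|\ip{u_k}{s-s'}|\ge4\rho(\Sigma)|\ip{u_k}{\Delta}|>4h(\beta_k)\sigma(u_k)\ge2h(\beta_k/8)\sigma(u_k),
\]
where the last step uses $16/\beta\le(2/\beta)^4$. Thus the $k$th interval objects to $s$ or to $s'$. By \eqref{eq:game}, the sums in \eqref{eq:weighted} for $s$ and $s'$ total more than $8/(3\alpha)$. Each of them is below $1/\alpha$, which is a contradiction.
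\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
\emph{(a)} Let $s\ne s'$ belong to $\setc^V(\gamma,\eta_t,\alpha)$, and put $v:=(s-s')/|s-s'|$. Write $g\sim\gamma$ as $g=\xi v+g'$, where $\xi\sim N(0,1)$ is independent of $g'\perp v$.

A convex function of a Gaussian vector is at most its mean with probability at least $1/2$ \citep{kwapien1994}. Since $\Ev\sigma^2(g')\le T$, we have $\pr(\sigma^2(g')\le T)\ge1/2$. Conditioning on $g'$ shows that the event
\[
A:=\{|\xi|\ge t,\ \ \xi\,v^\top\Sigma g'\le0,\ \ \sigma^2(g')\le T\}
\]
has probability at least $\bar\Phi(t)/2=2\eta_t$. On $A$ we have $\sigma^2(g)\le\lambda\xi^2+T$. By \eqref{eq:pair}, some $g\in A$ satisfies
\[
|\xi|\,|s-s'|\le2h(\alpha\eta_t)\sqrt{\lambda\xi^2+T}.
\]
Dividing by $|\xi|\ge t$ proves \eqref{eq:single}.

For $\setc^G$, note that $t_0\ge1$. Apply \eqref{eq:single} with $t=\lceil t_0\rceil$ and with $\alpha/(t(t+1))$ in place of $\alpha$. For $t\ge1$, the Mills ratio bound gives
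\begin{equation}\label{eq:mills}
\bar\Phi(t)\ge\frac{e^{-t^2/2}}{\sqrt{2\pi}\,(t+1)} .
\end{equation}
As $8\sqrt{2\pi}<e^3$, it follows that
\[
h^2\Big(\frac{\alpha\eta_t}{t(t+1)}\Big)\le2\ell+t^2+6+6\log(t+1)\le2\ell+t_0^2+16t_0\le(2\ell+t_0^2)(1+16/t_0).
\]
The middle step uses $t^2\le t_0^2+3t_0$ and $\log(t_0+2)\le t_0\log3$. The claim follows from $t\ge t_0$ and the identity $(2\ell+t_0^2)(\lambda+T/t_0^2)=\bar\rho^2$.

\emph{(b)} Put $T':=T-\lambda$, $\lambda':=\lambda-T'/d$ and $\ell':=\ell-\log3\ge0$. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and define
\[
\Sigma:=\lambda'vv^\top+(T'/d)I,\qquad\Delta:=Rv,\qquad R:=\sqrt{T'}+\sqrt{2\lambda'\ell'} .
\]
Then $\|\Sigma\|_\op=\lambda$ and $\tr\Sigma\le T$. For $|u|=1$, let $W:=\sqrt d\,\ip{u}{v}$, so that $\sigma^2(u)=(\lambda'W^2+T')/d$. By the Cauchy--Schwarz inequality,
\[
\ip{u}{\Delta}^2=\frac{\big(|W|\sqrt{T'}+\sqrt{2\ell'}\,\sqrt{\lambda'}|W|\big)^2}{d}\le(W^2+2\ell')\,\sigma^2(u).
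\]
Thus $|\ip{u}{\Delta}|>h(\beta)\sigma(u)$ implies $W^2>h^2(\beta)-2\ell'=2\log(6\alpha/\beta)$. When $\beta<3\alpha$, Hoeffding's inequality bounds the probability of this event by $\beta/(3\alpha)$. When $\beta\ge3\alpha$, that bound is trivial. Lemma~\ref{lem:adversary} with $p=3\alpha$ gives a diameter of at least $2R$, and $\lambda'\ge\lambda-T/d$.

Finally, the lower bound in (b) is at least $2\sqrt{1-T/(d\lambda)}\,\bar\rho-6\sqrt\lambda$, and $\bar\rho\ge2t_0\sqrt\lambda$. This proves the asymptotic statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}(a)]
Write $\mu:=\mu_\nu$ and $M:=M(\Sigma)$. Put $D_1:=2D$, so that $\|x\|\le N_\nu(x)\le D_1\|x\|$. If $U\sim\mu$, then $\ip{U}{x}$ has the law of $N_\nu(x)S$, where $S$ has characteristic function $e^{-|t|^{1/2}}$.

Fix $\Delta\ne0$, put $\eta:=3^{-m}/4$ and $h:=h(\alpha\eta)$, and consider the cone
\[
\Gamma:=\{u:|\ip{u}{\Delta}|>2h\sigma(u)\}.
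\]
By \eqref{eq:pair}, it is enough to show that $\mu(\Gamma)\ge2\eta$ when $\|\Delta\|$ exceeds the claimed bound. We do this by approximating a norming functional of $\Delta$ with an average of $m$ directions, as in Maurey's empirical method.

\emph{Step 1: truncation.} Fix an absolute $a>0$ with $\pr(|S|\ge a)\ge3/4$. Let $G\sim N(0,\Sigma)$ be independent of $U$, and let $\xi\sim N(0,1)$. Conditioning first on $U$ and then on $G$ gives
\[
\Ev|\xi|^{1/4}\ \Ev\,\sigma(U)^{1/4}=\Ev|\ip{U}{G}|^{1/4}=\Ev|S|^{1/4}\ \Ev N_\nu(G)^{1/4}\le\Ev|S|^{1/4}\,(D_1M)^{1/4}.
\]
Here $\Ev|S|^{1/4}<\infty$. By Markov's inequality, there are an absolute constant $b$ and a finite $r$ such that the symmetric set
\[
A:=\{u:\ \sigma(u)\le bD_1M,\ \ |\ip{u}{\Delta}|\le bD_1\|\Delta\|,\ \ |u|\le r\}
\]
has $\mu(A)\ge3/4$. Let $\mu_A$ be $\mu$ conditioned on $A$. For every $x$, the set $A\cap\{u:|\ip{u}{x}|\ge a\|x\|\}$ has $\mu$-measure at least $1/2$. Therefore
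\begin{equation}\label{eq:zonoid}
\int|\ip{u}{x}|\,d\mu_A(u)\ge\frac a2\|x\|\qquad\text{for all }x .
\end{equation}

\emph{Step 2: tilting.} Consider the set of vectors $\int\varphi(u)\,u\,d\mu_A(u)$, where $\varphi$ ranges over measurable functions with $|\varphi|\le1$. It is convex, and it is compact as a weak-$*$ continuous image of the unit ball of $L_\infty(\mu_A)$. Its support function is the left side of \eqref{eq:zonoid}. Hence it contains the dual ball of radius $a/2$.

Choose $v$ with $\|v\|_*=1$ and $\ip{v}{\Delta}=\|\Delta\|$, and choose $\varphi$ representing $av/2$. Since $\mu_A$ is symmetric, we may replace $\varphi$ by its odd part. Then $\tilde\mu:=(1+\varphi)\mu_A$ is a probability measure on $A$ with mean $av/2$, and $d\tilde\mu/d\mu\le8/3<3$.

\emph{Step 3: averaging.} Let $\bar U$ be the average of $m$ independent draws from $\tilde\mu$. Then
\[
\Ev\,\sigma^2(\bar U-av/2)\le\frac{(bD_1M)^2}{m},\qquad\Ev\ip{\bar U-av/2}{\Delta}^2\le\frac{(bD_1\|\Delta\|)^2}{m}.
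\]
Set $C_0:=(16b/a)^2$, so that $\sqrt m\ge8bD_1/a$. By Chebyshev's inequality, with probability at least $1/2$ we have both
\[
\sigma(\bar U)\le\frac a2\sigma_*+\frac{2bD_1M}{\sqrt m}\qquad\text{and}\qquad\ip{\bar U}{\Delta}\ge\frac a4\|\Delta\| .
\]
On this event $\bar U\in\Gamma$, provided that
\begin{equation}\label{eq:large}
\|\Delta\|>h\Big(4\sigma_*+\frac{16\,bD_1M}{a\sqrt m}\Big).
\end{equation}

Assume \eqref{eq:large}. By the density bound, the average of $m$ independent draws from $\mu$ lies in $\Gamma$ with probability at least $3^{-m}/2$. By stability, this average has the law of $mU$. As $\Gamma$ is a cone, $\mu(\Gamma)\ge3^{-m}/2=2\eta$.

The diameter of the vote is therefore at most the right side of \eqref{eq:large}. Since $m\ge\ell$, we have $h^2=2\log(8\cdot3^m/\alpha)\le9m$. The diameter is thus at most $12\sigma_*\sqrt m+48(b/a)D_1M$. To conclude, use $\sqrt m\le\sqrt\ell+CD$ and \eqref{eq:basic}.
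\end{proof}

The next lemma converts large distortion into a hard report. Its first step is a separation argument of a type that is classical in Banach space theory \citep{lp1968}. Its second step uses a Poisson series as in \citet{lepage1981}.

\begin{lemma}\label{lem:pair}
For every norm there is a random pair $(\Delta,\Sigma)$ that satisfies \eqref{eq:adversary} with $p=1$, and for which $\|\Delta\|=1$ and $0<M(\Sigma)\le C/\sqrt{\log(eD)}$ almost surely.
\end{lemma}

\begin{proof}
Put $L:=(\log D)/7$ and $\epsilon:=e^{-L}$. Let $L_0\ge3$ be an absolute constant, chosen below. If $L<L_0$, take a fixed $\Delta$ of norm one and $\Sigma=\Delta\Delta^\top$. This pair has the required properties because $h>1$ and $M(\Sigma)\le1$. From now on, assume that $L\ge L_0$.

\emph{Step 1: separation.} Let $\mathbb S:=\{x:\|x\|=1\}$ and $f(t):=\min(1,|t|^{1/2})$. For $u\in\real^d$, define a continuous function on $\mathbb S\times\mathbb S$ by
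\[
H_u(x,y):=f(\ip{u}{x})-\epsilon-\epsilon^2|\ip{u}{y}|^{1/2}.
\]
Suppose that a finite convex combination $\int H_u\,d\nu(u)$ were strictly positive everywhere. Since $f(t)\le|t|^{1/2}$ and $f\le1$, this would give $\epsilon^2<N_\nu<\epsilon^{-4}$ on $\mathbb S$. Then $D\le\epsilon^{-6}=D^{6/7}$, which is false.

The convex hull of the $H_u$ is therefore disjoint from the open cone of strictly positive continuous functions. By the Hahn--Banach and Riesz theorems, some probability measure on $\mathbb S\times\mathbb S$ gives every $H_u$ a nonpositive integral. Let $(\Delta,\zeta)$ have this law, and put $n(u):=(\Ev|\ip{u}{\zeta}|^{1/2})^2$. Using $H_{u/s}$ with $s>0$, we obtain
\[
\pr(|\ip{u}{\Delta}|\ge s)\le\Ev f(\ip{u}{\Delta}/s)\le\epsilon+\epsilon^2\sqrt{n(u)/s}.
\]
The right side is at most $2\epsilon$ for $s>\epsilon^2n(u)$. Letting $s$ decrease to $\epsilon^2n(u)$ gives
\begin{equation}\label{eq:dominate}
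\pr\big(|\ip{u}{\Delta}|>\epsilon^2n(u)\big)\le2\epsilon\qquad\text{for every }u .
\end{equation}

\emph{Step 2: a random covariance.} Let $\tau_1<\tau_2<\dots$ be the points of a unit-rate Poisson process. Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$. Take these two sequences independent of each other and of $\Delta$. The sum $Z:=\sum_j\tau_j^{-2}$ is almost surely finite, so we can define
\[
\Sigma_1:=(L\epsilon)^4\sum_{j\ge1}\tau_j^{-4}\zeta_j\zeta_j^\top,\qquad\sigma_1(u):=\sqrt{u^\top\Sigma_1u}.
\]
We have $\sigma_1(u)\ge(L\epsilon)^2\tau_j^{-2}|\ip{u}{\zeta_j}|$ for every $j$. If $n(u)>0$, the number of indices $j$ with
\[
\tau_j\le L\,|\ip{u}{\zeta_j}|^{1/2}/n(u)^{1/2}
\]
is Poisson with mean $L$. Any such index forces $\sigma_1(u)\ge\epsilon^2n(u)$. Hence $\pr(\sigma_1(u)<\epsilon^2n(u))\le\epsilon$, and this is also true when $n(u)=0$. Together with \eqref{eq:dominate}, this gives $\pr(|\ip{u}{\Delta}|>\sigma_1(u))\le3\epsilon$.

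Let $B$ be a median of $Z$, which is an absolute constant. From now on, condition on the event $\{Z\le B\}$. Under the conditional law,
\begin{equation}\label{eq:six}
\pr\big(|\ip{u}{\Delta}|>\sigma_1(u)\big)\le6\epsilon\quad\text{for every }u,\qquad M(\Sigma_1)\le(L\epsilon)^2B .
\end{equation}
The second bound is the triangle inequality for the series $(L\epsilon)^2\sum_j\xi_j\tau_j^{-2}\zeta_j$, where the $\xi_j$ are independent standard normal variables.

\emph{Step 3: the small levels.} Put $\Sigma:=\Sigma_1+\Delta\Delta^\top/L$. Then $|\ip{u}{\Delta}|\le\sqrt L\,\sigma(u)$ always, so the probability in \eqref{eq:adversary} vanishes when $h(\beta)\ge\sqrt L$. Otherwise $\beta>2e^{-L/2}\ge6\epsilon$. In that case \eqref{eq:adversary} with $p=1$ follows from \eqref{eq:six}, because $h(\beta)\sigma(u)\ge\sigma_1(u)$.

Finally, $0<M(\Sigma)\le BL^2e^{-2L}+L^{-1/2}\le2L^{-1/2}$ if $L_0$ is large enough.
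\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}(b)]
By Lemmas~\ref{lem:adversary} and~\ref{lem:pair}, every valid rule has, with positive probability, diameter at least $2$ on some $\Sigma$-narrow report with $0<M(\Sigma)\le C/\sqrt{\log(eD)}$. Now apply \eqref{eq:basic}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lq}]
For $q\le2$ we have $D=1$, and Theorem~\ref{thm:norms}(a) applies. Let $q>2$, and let $\nu$ be a measure on the Euclidean sphere, with total mass $\bar\nu$, such that $\|x\|_q\le N_\nu(x)\le D'\|x\|_q$. By H\"older's inequality,
\[
d\le\sum_{i=1}^dN_\nu(e_i)^{1/2}=\int\sum_{i=1}^d|u_i|^{1/2}\,d\nu(u)\le d^{3/4}\bar\nu .
\]
For a vector $\varepsilon$ of independent random signs, Khintchine's inequality gives
\[
(D'd^{1/q})^{1/2}\ge\Ev N_\nu(\varepsilon)^{1/2}\ge c\bar\nu\ge cd^{1/4}.
\]
Thus $D\ge cd^{1/2-1/q}$. Since also $D\ge1$, the lower bound follows from Theorem~\ref{thm:norms}(b).

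The product of the intervals $\setc(e_i,\alpha/d)$ is a valid region with diameter at most $2h(\alpha/d)\|(\sigma(e_i))_i\|_q$. By Jensen's inequality, $\|(\sigma(e_i))_i\|_q\le\sqrt{\pi/2}\,M(\Sigma)$. This proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}(c)]
By the preceding proof, the $\ell_\infty$ norms have $D\ge c\sqrt d$ and provide the second sequence.

For the first sequence, let $k$ be a positive integer and $d=k^2$. The sets $\{v:|\ip{u}{v}|>t\}$ form a class of VC dimension $O(d)$. For a sample of size $N$, the expected uniform deviation of the empirical measure over this class is at most $C\sqrt{d/N}$ \citep[Section~8.3]{vershynin2018}. Apply this to the uniform law on $\{\pm d^{-1/2}\}^d$ and use Hoeffding's inequality. We obtain Euclidean unit vectors $v_1,\dots,v_N$, with $N\le Cde^{2k}$, such that a uniformly chosen $v$ among them satisfies
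\[
\pr\big(k|\ip{u}{v}|>t\big)\le2e^{-t^2/2}+e^{-k}\qquad\text{for all }|u|=1,\ t>0 .
\]

Define
\[
\|x\|:=\max\Big(|x|/\sqrt k,\ \max_{j\le N}|\ip{v_j}{x}|\Big),\qquad\Sigma:=vv^\top+I/k,\qquad\Delta:=\sqrt k\,v/2 .
\]
Since $|x|/\sqrt k\le\|x\|\le|x|$, we have $D\le\sqrt k$. Moreover, $\|\Delta\|=\sqrt k/2$ and
\[
M(\Sigma)\le1+k^{-1/2}\big(\sqrt{d/k}+\sqrt{2\log(2N)}\big)\le C .
\]

For $|u|=1$, we have $\sigma(u)\ge\max(|\ip{u}{v}|,k^{-1/2})$. Writing $h=h(\beta)$, the event $|\ip{u}{\Delta}|>h\sigma(u)$ therefore requires both $\sqrt k>2h$ and $k|\ip{u}{v}|>2h$. Its probability is at most
\[
2e^{-2h^2}+e^{-4h^2}\le2e^{-h^2/2}=\beta .
\]
Lemma~\ref{lem:adversary} with $p=1$ and \eqref{eq:basic} give $\kappa^*\ge c\sqrt{k/\ell}\ge cD/\sqrt\ell$. Comparing with part (a) at $\alpha=1/3$ shows that $D\ge c\sqrt k$, which tends to infinity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finite}]
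\emph{(a)} Validity follows from Lemma~\ref{lem:vote}, conditionally on the draws. For the rest we use the relative approximation theorem \citep{li2001,harpeled2011}. It states that, for a class of VC dimension $V$ and $K\ge C\eta^{-1}\{V\log(1/\eta)+\log(1/\delta)\}$, with probability at least $1-\delta$ every set $A$ in the class with $\mu(A)\ge\eta$ has $\mu_K(A)\ge\mu(A)/2$.

The set $A=\{u:|\ip{u}{s-s'}|>2h(\alpha\eta/2)\sigma(u)\}$ is the positivity set of a quadratic form, and such sets have VC dimension at most $d(d+1)/2$. If $s$ and $s'$ are retained by the sampled vote, Lemma~\ref{lem:vote} gives $\mu_K(A)<\eta$. On the event above, it follows that $\mu(A)<2\eta$. Finally, $h(\alpha\eta/2)\le\sqrt2\,h(\alpha\eta)$.

\emph{(b)} Let $(u_k,\beta_k)_{k\le K}$ be the list, and put $r:=h(3\alpha)/\sqrt{2\log(4K)}$. By Hoeffding's inequality and a union bound, some $\Delta\in\{\pm r\}^d$ satisfies $|\ip{u_k}{\Delta}|\le h(3\alpha)|u_k|$ for all $k$. The deterministic pair $(\Delta,I)$ then satisfies \eqref{eq:adversary} with $p=3\alpha$ at every listed $(u_k,\beta_k)$. Indeed, the event is empty when $\beta_k<3\alpha$, and the bound is trivial otherwise.

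The rule does not read the other intervals, so we may replace them by $\real$ when deriving \eqref{eq:miss}. The proof of Lemma~\ref{lem:adversary} then gives a diameter of at least $2r\sqrt d$ on an $I$-narrow report. To conclude, note that $\rho(I)\le3\sqrt d$ and $h(3\alpha)\ge\sqrt\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Put $y:=\sqrt{k/2}\ge\sqrt2$. By \eqref{eq:mills}, $\bar\Phi(y)\ge2e^{-2y^2}=2e^{-k}$. The function $Q$ is finite, and the infimum in \eqref{eq:lqs} is attained by right-continuity. If $Q(s)\le q$ and $Q(s')\le q$, then
\[
\gamma\{u:|\ip{u}{s-s'}|>2q\}\le4e^{-k}\le2\bar\Phi(y).
\]
Under $\gamma$, the variable $\ip{u}{s-s'}$ is $N(0,|s-s'|^2)$. It follows that
\begin{equation}\label{eq:sublevel}
|s-s'|\le2q/y .
\end{equation}
The sublevel sets of $Q$ are thus bounded, and they are closed by Fatou's lemma. Hence $Q$ attains its minimum.

Let $q:=\int w\,d\gamma+\sqrt{2k}\,\sup_{|u|=1}w(u)$. Gaussian concentration gives $\gamma\{w>q\}\le e^{-k}$. By Fubini's theorem and Markov's inequality, with probability at least $1-\alpha$,
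\[
\gamma\{u:|\hat\theta(u)-\ip{u}{\theta}|>w(u)\}<e^{-k}.
\]
On this event $Q(\hat\theta)\le Q(\theta)\le q$, and \eqref{eq:sublevel} gives the stated bound.
\end{proof}

\end{document}
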